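# Multipath Multicast over a Few Pre-Established Overlay Trees: Optimal Exponents in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many pre-established trees a source needs in order to balance unicast and multicast traffic whose rates and receivers are not known in advance. The network is undirected, there are $S$ sources, and no session rate exceeds the smallest link capacity. Each source is given $k$ overlay trees, whose edges are tunnels chosen for the topology. Performance is the maximum link utilization in the worst case over all traffic that satisfies the cut-set bound. This includes all traffic that network coding could carry.**

**For two multicast models of Güven, La, Shayman and Bhattacharjee, we determine the best guarantee valid on all such networks, up to factors polylogarithmic in $S$ and the network size. If a tree must serve all receivers of a session at a common rate, the answer is $\sqrt{S/k}$ for $k\le S$, and a static equal split attains it. If receivers may use the trees at different rates, the answer is $S^{1/(k+1)}$. Polylogarithmic utilization thus takes nearly $S$ trees per source in the first model and $O(\log S/\log\log S)$ in the second. An online rule attains the second bound when receivers only join. The result also gives the exact exponents of sparse semi-oblivious unicast routing for permutation and $\{0,1\}$ demands.**

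## I. Introduction

Installing a route is slow, while changing the rate on an installed route is fast. Traffic engineering therefore sets up a few routes in advance and balances the load among them. For multicast, these routes must cope with unknown rates and with exponentially many possible receiver sets.

Güven, La, Shayman and Bhattacharjee [9] gave a common framework for such load balancing and asked which network functions are responsible for its gains. They compared unicast-only routers (NM-I), multicast trees that serve all receivers at one rate (NM-II), and trees that serve each receiver at its own rate (NM-III). In their simulations three trees per source sufficed and NM-III improved little on NM-II, although they suspected that bottlenecks could widen the gap. Their analysis takes the trees as given. It leaves open how well a few trees can do against unrestricted routing, and whether the answer depends on the model.

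For unicast this question is known as semi-oblivious routing [10], [13]. With one path per pair, some permutation causes congestion $\Omega(\sqrt n)$ in every bounded-degree network with $n$ nodes [4], [12]. The closest work to ours is that of Zuzic, Haeupler and Roeyskoe [17]. With $k=o(\log n/\log\log n)$ paths per pair, they obtain competitive ratio $n^{O(1/k)}$ on $\{0,1\}$ demands and a lower bound of $n^{(1/2-\epsilon)/k}$. With $O(\log n/\log\log n)$ paths they obtain a polylogarithmic ratio. Applying their result to each receiver separately forfeits the sharing on which multicast depends.

For multicast, Räcke's decompositions [14], [15] provide good *distributions* over trees. Braverman and He [5] use them to show that oblivious tree packing is within $O(\log n)$ of network coding. These distributions have large support. A few sampled trees work for traffic fixed independently of the sample, but that gives no guarantee for all traffic at once.

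In this paper we settle the question up to polylogarithmic factors, for overlay trees in undirected networks with session rates at most the smallest capacity. With $k$ trees for each of $S$ sources, the worst-case utilization is

$$\tilde\Theta\big(\sqrt{S/k}\big)\ \text{ under NM-II }(k\le S),\qquad \tilde\Theta\big(S^{1/(k+1)}\big)\ \text{ under NM-III}.$$

The direct multicast analogue of [17], in which each session chooses among a few fixed trees, is therefore false. Under NM-II, adapting the rates improves the worst-case guarantee by at most a polylogarithmic factor. Letting each *receiver* choose restores the full benefit: the NM-III bound matches a lower bound that uses only unicast sessions. For example, three trees under NM-III give the guarantee of about $\sqrt S$ trees under NM-II.

Sections II and III give the set-up and the models. Section IV constructs the trees and the online rule, and Section V states the results. Section VI discusses implementation and scope, and Section VII concludes. Proofs are in the appendices.

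## II. Background & Set-up

Consider a connected undirected network with node set $V$, where $|V|=n\ge2$, and $L$ links. Parallel links are allowed. Link $l$ has capacity $c_l$. For $U\subset V$, let $c(U)$ be the total capacity of the links leaving $U$.

There are $S$ sources, each located at a node, and several may share a node. A *traffic pattern* gives every source $s$ a rate $r^s\ge0$ and a receiver set $D^s\subseteq V$. Session $s$ *crosses* $U$ if $\{s\}\cup D^s$ has nodes both inside and outside $U$. We use two assumptions throughout.

**A1.** $r^s\le1\le c_l$ for all $s$ and $l$.

**A2.** For every $U\subset V$, the sessions crossing $U$ have total rate at most $c(U)$.

A pattern satisfying both is *admissible*. Assumption A2 is necessary for any scheme to carry the traffic, including network coding [5]. A granularity assumption such as A1 is unavoidable, since $k$ paths cannot spread one large session over many parallel links. The notations $\tilde O$ and $\tilde\Theta$ hide a fixed power of $\log(S+L)$, independent of $k$.

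### A. Overlay trees

An *overlay tree* for source $s$ is a rooted tree whose vertices are assigned to network nodes, called relays. The root is assigned to the node of $s$, and every node $d$ has a designated vertex assigned to it. Each tree edge is a *tunnel*, that is, a fixed simple path (possibly empty) between the relays at its ends. The *route* to $d$ consists of the tunnels from the root to the vertex designated for $d$.

This covers the architecture of [9], in which a tunnel to an overlay node is followed by an ordinary multicast tree. Each source receives $k$ trees **before** the traffic pattern is known. Branches without receivers are pruned.

### B. Random hierarchical embeddings

The following consequence of Räcke's decomposition [14] is proved in Appendix IV.

*Lemma 1:* There is a rooted tree $H$, with at most two children per vertex, whose leaves are the nodes of $V$ and all lie at depth $h=O(\log^2n)$. It has a random embedding in the network with the following properties.

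(a) The vertices of $H$ have independent random relays, and each leaf is its own relay.

(b) Each edge $u$ of $H$ has a tunnel $P_u$. It is a function of the relays at the two ends of $u$ and of an independent random variable private to $u$.

(c) Let $V_u$ be the set of leaves below $u$, and put $c(u)=c(V_u)$. For some $\beta=O(\log^4n)$,

$$\sum_u c(u)\Pr(l\in P_u)\le\beta c_l\quad\text{for every link } l. \tag{1}$$

Rooting an embedding at the leaf of $s$ gives an overlay tree for $s$. A session needs edge $u$ only if it crosses $V_u$. In that case we say that it crosses $u$.

## III. Network Models

Let $x^s_{i,d}\ge0$ be the rate at which $d\in D^s$ receives from tree $i$ of source $s$. As in [9], with the overhead of source coding set to zero, we require

$$\sum_{i=1}^k x^s_{i,d}=r^s\quad\text{for all } d\in D^s. \tag{2}$$

### A. Network Model-I

In NM-I, packets are copied only at $k$ overlay nodes, including the source, and continue by unicast. Consider one unit-rate broadcast on a line of $n$ nodes with unit capacities. At least $n-k$ units of traffic leave the overlay nodes through at most $2k$ links. The utilization is thus at least $(n-k)/(2k)$ even for $S=1$, and we do not pursue this model.

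### B. Network Model-II

In NM-II, $x^s_{i,d}=x^s_i$ does not depend on $d$. A tunnel of tree $i$ carries rate $x^s_i$ if some receiver lies downstream of it, and nothing otherwise.

### C. Network Model-III

In NM-III, the rates are subject only to (2). A tunnel of tree $i$ carries the maximum of $x^s_{i,d}$ over its downstream receivers. An assignment is *integral* if each receiver takes its whole rate from one tree.

In NM-II and NM-III, the load $x^l$ is the sum of the rates of all tunnels containing $l$. A link that occurs in several tunnels of one tree is charged each time. Our lower bounds also hold if it is charged only once.

## IV. Optimization Framework and the Proposed Algorithm

Given the trees and a traffic pattern, load balancing is the convex program

$$\min_x\ \max_l\ x^l/c_l\quad\text{subject to (2)}. \tag{3}$$

We want trees for which (3) is small for *every* admissible pattern.

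### A. Construction of the trees

Let $\lambda=\lceil\log_2(16S(L+1)nh)\rceil$. For NM-III we may assume $k\le\lambda$, because $S^{1/(\lambda+1)}\le2$ and further trees can be left unused. Put

$$a=\max\{\lceil S^{1/(k+1)}\rceil,\ 8\lambda\}.$$

List the sources in the left-to-right order of their leaves in $H$. Cut the list into consecutive *groups* of $a$ sources, the last possibly smaller. There are at most $a^k$ groups.

Independently for each group $g$ and each $i\le k$, draw an embedding from Lemma 1, and denote its tunnels by $P(g,i,u)$. Every source in $g$ uses these $k$ embeddings, rooted at its own leaf.

### B. Online selection of a tree

A source *opens* a tunnel by reserving its rate $r^s$ on every link of that tunnel. Let $y^l$ be the total reservation on link $l$. For a parameter $\eta>0$, the price of the link is $\pi_l=e^{\eta y^l/c_l}/c_l$, and the price of a tunnel is the sum of its link prices. A source computes *measured* prices from possibly inaccurate reports of $y^l$.

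The rule in Table I combines the exponential prices of [1] with the covering method of [2]. A source needs reports only for links on its own trees.

**TABLE I. Procedure at source $s$ when receiver $d$ joins**

| Step | Action |
|---|---|
| 0 (once) | Close all tunnels of $s$ and give each a credit of zero. |
| 1 | If one of the $k$ routes to $d$ is entirely open, serve $d$ on it and stop. |
| 2 | Pick a closed tunnel on each of the $k$ routes and measure its price. |
| 3 | Add to all $k$ credits the least common amount $\Delta\ge0$ that makes one of them at least its measured price. |
| 4 | Open one such tunnel and return to Step 1. |

## V. Performance of the Proposed Algorithm

### A. Receiver-specific rates

Our main result concerns NM-III.

*Theorem 1:* Let $k\ge1$.

(i) On every network, with probability at least $3/4$, the trees of subsection IV-A have the following property. Every admissible pattern has an integral NM-III assignment with maximum utilization at most $\gamma$, where $\gamma=\tilde O(S^{1/(k+1)})$.

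(ii) For all $S$ and $k$, there is a network with at most $S$ links on which every choice of $k$ trees per source gives NM-III utilization at least $S^{1/(k+1)}/8$ for some admissible unicast pattern.

*Proof:* See Appendix I. ■

The exponent has the following explanation. By duality, it suffices to route cheaply against any link prices. If the tunnel for an edge of $H$ is expensive with probability above roughly $1/a$, then (1) and A2 let all sessions crossing that edge pay for it. Elsewhere, each tree is obstructed with probability about $1/a$. Of the $a^k$ groups, only about $a$ should be reduced to their last tree at any one place, and these can pay too. The difficulty is that the prices are chosen after the trees, and one obstruction near a source affects many receivers.

*Theorem 2:* Suppose the trees have the property in Theorem 1(i), with $k\le\lambda$ and $\gamma\ge1$. Suppose that:

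- receivers join one at a time, in any order, and never leave;
- each session keeps its initial rate, and the final pattern is admissible;
- every report of $y^l$ has error at most $c_l$.

Then Table I with $\eta=1/(8k\gamma)$ never moves a receiver and keeps the utilization at most $8k\gamma\ln(2L)=\tilde O(S^{1/(k+1)})$.

*Proof:* See Appendix II. ■

### B. A common rate on each tree

*Theorem 3:* Let $1\le k\le S$.

(i) Every network has $k$ trees per source on which the split $x^s_i=r^s/k$ gives utilization $\tilde O(\sqrt{S/k})$ for every admissible pattern.

(ii) There is a network of size polynomial in $S$ on which every choice of $k$ trees per source gives NM-II utilization at least $\sqrt{S/k}\,/(12\ln 2k)$ for some admissible pattern, however the rates are assigned.

*Proof:* See Appendix III. ■

The patterns in both lower bounds can be carried with utilization one without any coding.

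### C. Unicast traffic

In [17], the network has $n$ nodes and polynomially many unit-capacity links, possibly parallel. Each ordered pair of nodes is given $k$ paths. A $\{0,1\}$ demand is a set of pairs, each to be routed on one path. It is a permutation demand if no origin or destination repeats. The competitive ratio is taken against the optimal integral congestion $C^\star$.

*Corollary 1:* The best competitive ratio achievable on all such networks is $\tilde\Theta(n^{1/(k+1)})$ for permutation demands and $\tilde\Theta(n^{2/(k+1)})$ for $\{0,1\}$ demands.

*Proof:* Use one source per node in the first case and one per ordered pair in the second. Giving each requested pair rate $1/C^\star\le1$ produces an admissible pattern. Apply Theorem 1(i) and shorten the routes to simple paths.

For the lower bounds, take the two-node network with $W$ parallel links from Appendix I-E. Attach $m$ terminals to each of its nodes, using $W$ parallel links per terminal. The argument there applies with the sources replaced by $m$ disjoint pairs, or by all $m^2$ pairs, from one side to the other. The selected demand has $C^\star=1$. ■

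## VI. Implementation Issues

### A. Required router functions

Theorems 1(i) and 2 use integral assignments. Each tree can therefore be a separate multicast group, with every receiver joining exactly one. Neither Fountain coding nor routers that thin a stream are needed. The part of NM-III responsible for the worst-case gain is the freedom of different receivers to use different trees. Each tree has $O(n\log^2n)$ tunnels.

### B. Scope of the guarantees

Unidirectional links that come in opposite pairs of equal capacity can be merged into undirected links. This changes the upper bounds by a factor of at most two. We make no claim for general directed networks.

Our trees may use many relays on a route and may revisit a router. We do not prove the upper bounds for shortest-path trees or for spanning subtrees of the network. Theorem 3(ii) concerns trees that are fixed in advance and then pruned, and does not cover trees rebuilt for each receiver set.

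The results are asymptotic and worst-case, so they are consistent with the experiments in [9]. The hidden factor in Theorem 1(i) is $O(\lambda^{18})$ and has not been optimized. For unicast with logarithmically many paths, [17] has a smaller polylogarithmic factor.

## VII. Conclusion

Under A1 and A2, we have determined up to polylogarithmic factors what $k$ pre-established overlay trees can guarantee in undirected networks. With a common rate per tree, additional trees help only through averaging. With a choice per receiver, each additional tree lowers the exponent, and multicast is essentially no harder than unicast. It remains open whether spanning subtrees of the network can attain the exponent $1/(k+1)$.

## Appendix I: Proof of Theorem 1

We use the following Chernoff bound [6]. If $Z$ is a sum of independent variables in $[0,w]$, then $\mathbf E e^{Z/w}\le e^{2\mathbf EZ/w}$, and hence

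$$\Pr(Z>2\mathbf EZ+wz)\le e^{-z}. \tag{4}$$

Set

$$J=2\lambda,\qquad K=2hkJ,\qquad p=\frac1{8Ka},\qquad\theta=\frac pJ,$$

$$b_j=2^{j+2}\lambda,\qquad E_j=3\lambda b_j,\qquad q_\nu=a^{k-\nu},\qquad\omega(u)=\min\{a,c(u)\}.$$

By A1 and A2, the sessions of one group that cross $u$ have total rate at most $\omega(u)$.

### A. Trails and cells

Choose a *leader* in each group. For a group $g$ and an edge $u$ of $H$, the *trail* of the pair $(g,u)$ is the path in $H$ that starts at the leader's leaf and ends by traversing $u$. Its length, between $1$ and $2h$, is the *step* of the pair. The preceding pair on the trail is its *predecessor*. Every pair is the predecessor of at most two pairs.

Partition the pairs at step $t$ into *cells*. One cell contains all pairs whose trails only ascend. The remaining pairs are divided according to their edge $u$. The cells have three properties.

- **(C1)** A cell contains at most one pair of each group.
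- **(C2)** The predecessors of the pairs in a cell lie in a single cell.
- **(C3)** At a given step, each edge occurs in at most two cells.

Only (C2) needs comment. It is clear for the ascending cell. Any other trail ascends $z$ edges and then descends $t-z\ge1$ edges, ending at height $2z-t$. Thus $u$ and $t$ determine $z$. If $t-z=1$, all predecessors are in the ascending cell. Otherwise they are all in the descending cell of the parent edge of $u$.

Call $(g,u)$ *split* if $g$ has sources both inside and outside $V_u$. The sources in $V_u$ are consecutive, so each $u$ belongs to at most two split pairs.

### B. Hits and marks

A *sketch* is a sequence of link sets $A_1,\dots,A_J$ with $\sum_{l\in A_j}c_l\le b_j$. Fix a sketch, and let $\delta_j(u)$ be the probability that $P_u$ meets $A_j$ in the distribution of Lemma 1. By (1),

$$\sum_uc(u)\delta_j(u)\le\beta b_j. \tag{5}$$

Call $u$ *$j$-heavy* if $\delta_j(u)>\theta$. A triple $(g,i,u)$ is a *hit of level $j$* if $P(g,i,u)$ meets $A_j$, the edge $u$ is not $j$-heavy, and $(g,u)$ is not split. A triple may be a hit of several levels.

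The probability of being a hit of level at most $j$ is bounded by $\bar\delta_j(u)=\sum_{j'\le j}\min\{\delta_{j'}(u),\theta\}$. We have

$$\bar\delta_j(u)\le p,\qquad\sum_uc(u)\bar\delta_j(u)\le2\beta b_j. \tag{6}$$

We now place *marks* where too many groups have accumulated hits in several trees. Later we pay to remove these exceptions, in the spirit of the deletion method [11]. Each mark is placed on a pair and has a level. The definition is by induction on the step. Along a trail, triples are ordered by step and then by tree index.

Let $(g,u)$ have step $t$. A hit of level $j$ at step $t'$ on its trail is *visible from* $(g,u)$ unless the trail has a mark of level at most $j$ at a step in $[t',t-2]$. For $1\le i,\nu\le k$ and $1\le j\le J$, define two sets of pairs.

- $(g,u)\in X(i,j,\nu)$ if at least $\nu-1$ trees other than $i$ contain a hit of level at most $j$ that is visible from $(g,u)$ and precedes $(g,i,u)$.
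- $(g,u)\in Y(i,j,\nu)$ if, in addition, $(g,i,u)$ is a hit of level at most $j$.

**Marking rule.** If $\nu<k$ and a cell contains more than $q_\nu$ pairs of $Y(i,j,\nu)$, each of these pairs receives a mark of level $j$.

By induction, the marks at step $t$ depend only on tunnels at steps at most $t$. Everything at levels at most $j$ depends on the sketch only through $A_1,\dots,A_j$. The two-step delay in visibility will provide independence.

Let $M_j$ be the set of pairs with a mark of level at most $j$. Let $R_j$ consist of $M_j$ and the pairs whose predecessor is in $M_j$. Then $|R_j|\le3|M_j|$.

Call a hit of level $j$ *unresolved* on a trail if that trail has no pair of $M_j$ at the same or a later step. The definitions give the following observation.

**(O)** Suppose a trail has $\nu$ unresolved hits in distinct trees. Let $j$ be the largest of their levels and $(g,i,u)$ the last of them. Then $(g,u)\in Y(i,j,\nu)\setminus M_j$.

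Indeed, the other hits precede $(g,i,u)$ and are visible from $(g,u)$. Membership of $(g,u)$ in $M_j$ would resolve the hit of level $j$.

*Lemma 2:* Every cell contains at most $Kq_{\nu-1}$ pairs of $X(i,j,\nu)\setminus R_j$.

*Proof:* For $\nu=1$, use (C1) and the fact that there are at most $q_0$ groups.

Let $\nu\ge2$, and let $(g,u)$ be such a pair. Its trail has no mark of level at most $j$ in the last two steps. Its $\nu-1$ visible hits are therefore unresolved. By (O), the trail contains a pair $(g,u')\in Y(i',j',\nu-1)\setminus M_{j'}$ for some $i'$ and $j'$.

Since $\nu-1<k$, the marking rule shows that the cell of $(g,u')$ contains at most $q_{\nu-1}$ pairs of $Y(i',j',\nu-1)$. By (C2), this cell is one of at most $2h$ cells determined by the original cell. Hence at most $2hkJq_{\nu-1}$ groups are possible, and (C1) completes the proof. ■

### C. Bounds that hold for all sketches

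*Lemma 3:* With probability at least $3/4$, for all sketches, levels $j$ and links $l$,

$$|M_j|\le32hk^2E_j, \tag{7}$$

$$\sum_i\ \sum_{(g,u)\in Y(i,j,k)}\omega(u)=\tilde O(a2^j), \tag{8}$$

$$\sum_i\ \sum_{(g,u)\text{ split}}\omega(u)\,\mathbf 1\{l\in P(g,i,u)\}\le4k\beta c_l+3a\lambda. \tag{9}$$

*Proof:* The sum in (9) has mean at most $2k\beta c_l$. Color the edges of $H$ with three colors so that adjacent edges differ. Terms of one color are independent. Apply (4) to each color with $w=a$ and $z=\lambda$. The probability that (9) fails for some link is at most $3Le^{-\lambda}<1/8$.

*Independence.* Fix $j$, the sets $A_1,\dots,A_j$, a step $t$, and indices $i,\nu$. Write $X_t,Y_t,R_{j,t}$ for the parts of $X(i,j,\nu),Y(i,j,\nu),R_j$ at step $t$.

Condition on all trees other than $i$, and on the tunnels of tree $i$ at steps at most $t-2$, in all groups. This determines the relevant marks at steps at most $t-2$, and hence $X_t$.

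Give the pairs at step $t$ two colors, so that pairs with a common predecessor differ. Within a group, edges of one color share no vertex with each other or with an edge at step at most $t-2$. By Lemma 1(a) and (b), their tunnels in tree $i$ are conditionally independent and keep their original distributions.

Let $\mathcal Q$ be a fixed collection of cells at step $t$, with union $Q$. Apply (4) to each color, first with $w=1$ and $z=E_j+\lambda|\mathcal Q|$, and then with $w=a$ and $z=E_j$. Outside the corresponding failure events,

$$|Y_t\cap Q|\le2p|X_t\cap Q|+2E_j+2\lambda|\mathcal Q|, \tag{10}$$

$$\sum_{(g,u)\in Y_t}\omega(u)\le2\sum_{(g,u)\in X_t}\omega(u)\bar\delta_j(u)+2aE_j. \tag{11}$$

*Union bound.* Since $c_l\ge1$, we have $|A_j|\le b_j$. There are therefore at most $(L+1)^{2b_j}\le e^{2\lambda b_j}$ sequences $A_1,\dots,A_j$. A step has at most $nh+1\le e^\lambda$ cells, so $\sum_{\mathcal Q}e^{-\lambda|\mathcal Q|}\le e$. There are at most $4Jhk^2$ choices of $j,t,i,\nu$ and a color.

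The total failure probability is thus at most $16Jhk^2e^{-\lambda b_1}<1/8$, using $b_1=8\lambda$, $h\le2^\lambda$ and $\lambda\ge6$. From now on, assume that (10) and (11) hold for all choices.

*Proof of (7).* Let $\nu<k$. Take $\mathcal Q$ to be the cells at step $t$ in which the marking rule applies for $(i,j,\nu)$, and put $y=|Y_t\cap Q|\ge q_\nu|\mathcal Q|$. Lemma 2 gives

$$|X_t\cap Q|\le Kq_{\nu-1}|\mathcal Q|+|R_{j,t}|.$$

Also $2pKq_{\nu-1}=q_\nu/4$ and $2\lambda\le a/4\le q_\nu/4$. Hence (10) yields $y\le y/2+2p|R_{j,t}|+2E_j$, that is,

$$y\le4p|R_{j,t}|+4E_j.$$

Sum over $t,i,\nu$ and all levels up to $j$. This gives

$$|M_j|\le12pk^2J\,|M_j|+16hk^2E_j.$$

Since $12pk^2J=3k/(4ha)\le1/2$, inequality (7) follows.

*Proof of (8).* Take $\nu=k$. By Lemma 2, each cell contains at most $Kq_{k-1}=Ka$ pairs of $X_t\setminus R_j$. Each contributes to the right-hand sum in (11) at most the sum of $c(u)\bar\delta_j(u)$ over the distinct edges in its cell. By (C3) and (6),

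$$\sum_{(g,u)\in X_t}\omega(u)\bar\delta_j(u)\le4Ka\beta b_j+ap|R_{j,t}|.$$

Substitute this in (11), sum over $t$ and $i$, and use (7). ■

### D. Routing against arbitrary prices

Fix trees for which Lemma 3 holds, an admissible pattern, and prices $\pi_l\ge0$ with $\sum_lc_l\pi_l=1$. We construct an assignment with

$$\sum_l\pi_lx^l=\tilde O(a). \tag{12}$$

*Choice of the sketch.* For each $j$, include link $l$ in $A_j$ independently with probability $\min\{1,2^{j+1}\lambda\pi_l\}$. By Markov's inequality, the capacity of $A_j$ exceeds $b_j$ with probability at most $1/2$. A tunnel of price greater than $2^{-j}$ is missed with probability at most $e^{-2\lambda}$. There are at most $Sknh\le4^\lambda$ tunnels, and $4^\lambda e^{-2\lambda}<1/2$.

We can therefore fix a sketch in which $A_j$ meets every installed tunnel of price greater than $2^{-j}$. The sketch depends on the trees, which is permitted because Lemma 3 covers all sketches.

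The *level* of a tunnel is the least $j$ for which it meets $A_j$, or $\infty$ if there is none. A tunnel of finite level $j$ has price at most $2^{1-j}$. For $j=1$ this follows from $\sum_l\pi_l\le1$, and for $j>1$ from missing $A_{j-1}$. A tunnel of level $\infty$ has price at most $2^{-J}$.

*Reservations.* For every edge $u$ that it crosses, a session $s$ of group $g$ reserves rate $r^s$ on the following tunnels.

1. Every $P(g,i,u)$ of level $\infty$.
2. Every $P(g,i,u)$, if $(g,u)$ is split.
3. Every $P(g,i,u)$ whose level $j$ is such that $u$ is $j$-heavy.
4. For each $j$ with $(g,u)\in M_j\cup\bigcup_iY(i,j,k)$, all tunnels of level at least $j$ on the trail of $(g,u)$, in all $k$ trees.

The cost of a reservation is its rate times the price of the tunnel. Rule 1 costs at most $Sknh\,2^{-J}\le1$ in total. Rule 2 costs at most $4k\beta+3a\lambda$, by (9). By A2 and (5), rule 3 costs at most

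$$\sum_j2^{1-j}k\beta b_j/\theta=\tilde O(a).$$

By (7) and (8), rule 4 costs at most

$$\sum_j2hk\,2^{1-j}\Big(a|M_j|+\sum_i\sum_{(g,u)\in Y(i,j,k)}\omega(u)\Big)=\tilde O(a).$$

*Every receiver has a fully reserved route.* Fix $s\in g$ and $d\in D^s$. Let $\Gamma$ be the path in $H$ from $s$ to $d$, and $\Gamma'$ the path from the leader of $g$ to $d$. Session $s$ crosses every edge of $\Gamma$. An edge $u$ on exactly one of these paths separates $s$ from the leader, so $(g,u)$ is split.

Suppose each tree $i$ has a tunnel $P(g,i,u_i)$, with $u_i\in\Gamma$, that $s$ has not reserved. By rules 1–3, its level $j_i$ is finite and $(g,i,u_i)$ is a hit of level $j_i$. In particular $(g,u_i)$ is not split, so $u_i\in\Gamma'$.

Each of these hits is unresolved on $\Gamma'$. To see this, note that a marked pair carries a hit and so is not split. If its edge lies on $\Gamma'$, it lies on $\Gamma$ too and is crossed by $s$. A pair of $M_{j_i}$ at or after $u_i$ would thus have reserved $P(g,i,u_i)$ by rule 4.

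Let $j=\max_ij_i$. By (O), the last of the $k$ hits lies at a pair of some $Y(i,j,k)$, and $s$ crosses its edge. Rule 4 then reserves any of the $k$ tunnels that has level $j$. This is a contradiction.

Serving each receiver on a fully reserved route proves (12).

*Conclusion of part (i).* The loads $x^l$ are continuous convex functions on the compact convex set (2). The minimax theorem [8] gives

$$\min_x\max_l\frac{x^l}{c_l}=\max_\pi\min_x\sum_l\pi_lx^l=\tilde O(a).$$

In an optimal assignment, move each receiver entirely to a tree from which it gets at least $r^s/k$. Every tunnel rate grows by a factor of at most $k\le\lambda$. Since $a=\tilde O(S^{1/(k+1)})$, part (i) follows.

### E. The lower bound

Let $z=\lfloor S^{1/(k+1)}/4\rfloor$. If $z=0$, one unit-rate session on one unit link proves the claim. Otherwise, join two nodes by $W=kz$ unit links and place all sources at the first node.

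Each source has $k$ routes to the second node. Associate with it a set of exactly $k$ links that meets all these routes. We have

$$W\binom Wk\le kz(ez)^k\le(4z)^{k+1}\le S.$$

Hence $W\le S$, and some $W$ sources are associated with the same set. Let each send rate one to the second node. This pattern is admissible, and the $k$ links in the set carry total load at least $W$. One of them has utilization at least $z\ge S^{1/(k+1)}/8$. ■

## Appendix II: Proof of Theorem 2

Let $\Phi=\sum_lc_l\pi_l$, which initially equals $L$. True prices never decrease, and measured prices are within a factor $e^\eta$ of them. Two facts follow from Table I. The credit of a tunnel is at most $e^\eta$ times its final true price. Just before a tunnel is opened, its true price is at most $e^\eta$ times its credit.

By A1, $\eta r^s/c_l\le1$. Opening a tunnel therefore raises $\Phi$ by at most $2\eta r^s$ times its true price. If $Z_s$ is the total final credit of source $s$, the final potential satisfies

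$$\Phi\le L+2\eta e^\eta\sum_sr^sZ_s.$$

Fix an integral assignment for the final pattern with loads $x^l\le\gamma c_l$. Whenever Step 3 credits $k$ tunnels, at least one lies on the route that this assignment uses for the joining receiver. So $Z_s$ is at most $k$ times the credit on the tunnels that it uses for $s$. At the final prices,

$$\sum_sr^sZ_s\le ke^\eta\sum_l\pi_lx^l\le ke^\eta\gamma\Phi.$$

Since $2\eta e^{2\eta}k\gamma\le1/2$, we get $\Phi\le2L$. Hence $y^l/c_l\le\eta^{-1}\ln(2L)$ for every link. The actual load never exceeds the reservation. ■

## Appendix III: Proof of Theorem 3

Put $W=\lceil\sqrt{Sk}\rceil$.

*Part (i).* Divide the sources into $N=\lceil S/W\rceil\le2\sqrt{S/k}$ groups of size at most $W$. Give each group $k$ independent embeddings from Lemma 1. Under equal splitting, every admissible pattern satisfies

$$x^l\le\sum_{g,i,u}\frac{\min\{W,c(u)\}}k\,\mathbf 1\{l\in P(g,i,u)\}.$$

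The right side does not depend on the pattern. Its mean is at most $N\beta c_l$, and its terms are at most $W/k$. Three-color the edges of $H$ and apply (4), as for (9). With positive probability, the sum is at most $2N\beta c_l+3\lambda W/k$ for every $l$. This gives utilization $\tilde O(\sqrt{S/k})$.

*Part (ii).* Place all sources at a hub. Attach $m=\lceil2W\ln2k\rceil$ receivers, each by $W$ parallel unit links. Fix any choice of trees.

For a receiver $d$, the route of each of the $Sk$ pairs $(s,i)$ to $d$ contains a link incident to $d$. Choose one such link for each pair. Partition the pairs into bundles of size at most $W$, with a common chosen link in each bundle. At most $W+Sk/W\le2W$ bundles are needed.

Independently for each $d$, select one bundle uniformly at random. Put $d$ in $D^s$ exactly when this bundle contains a pair $(s,i)$. Set all rates to one. Each receiver belongs to at most $W$ sessions, which could use separate links, so the pattern is admissible.

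A given pair is in no selected bundle with probability at most $(1-1/(2W))^m\le1/(2k)$. For some outcome, therefore, at least $S/2$ sources have all $k$ of their pairs in selected bundles.

For such a source, each of its $k$ pruned trees uses the common link of a selected bundle. Under NM-II it puts load at least $\sum_ix^s_i=1$ on these $m$ links. Some link thus has utilization at least $S/(2m)$. Finally, $m\le6\sqrt{Sk}\ln2k$. ■

## Appendix IV: Proof of Lemma 1

For $v\in U\subseteq V$, let $\mathrm{out}_U(v)$ be the capacity of the links from $v$ to $V\setminus U$. Set it to zero for $v\notin U$. We use the following theorem of Räcke [14], as stated in [7, Section 2.1]. A polynomial-time variant is given in [3].

*There is a rooted tree of clusters of height $O(\log n)$, with root $V$ and singleton leaves, in which the children of each cluster partition it. For a non-leaf cluster $B$, let $w_B$ be the sum of $\mathrm{out}_{B'}$ over its children $B'$. The demands*

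$$\frac{w_B(v)\,w_B(v')}{w_B(B)},\qquad v,v'\in B, \tag{13}$$

*can be routed fractionally inside $B$ with congestion $O(\log^2n)$.*

Replace the edges from each non-leaf cluster $B$ to its children by a binary tree of depth at most $\lceil\log_2n\rceil$. We say that the internal vertices of this tree, including its root, *belong to* $B$. Extend the leaves by chains of empty tunnels until they have equal depth. This gives $H$.

A vertex belonging to $B$ draws its relay independently from $w_B/w_B(B)$. A vertex representing a singleton uses that node.

For each edge $u$ outside the added chains, draw an independent intermediate node $z$ from $\mathrm{out}_{V_u}/c(u)$, following the two-phase idea of [16]. If the lower end of $u$ is a singleton, then $z$ is already its relay. If an end of $u$ belongs to a cluster $B$, then $V_u$ is a union of children of $B$. Therefore

$$\mathrm{out}_{V_u}\le w_B\mathbf 1_{V_u}.$$

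Join $z$ to the relay at that end by a path sampled from the flow for the corresponding demand in (13). Concatenate the two halves and erase loops to obtain $P_u$. Properties (a) and (b) hold by construction.

Weighted by $c(u)$, the half associated with $B$ creates between $v$ and $v'$ an expected demand of at most

$$\mathbf 1_{V_u}(v)\,\frac{w_B(v)\,w_B(v')}{w_B(B)}.$$

For fixed $B$ and $v$, at most $2\lceil\log_2n\rceil$ such halves have $v\in V_u$. Together they use at most that many copies of the flow (13). Each link lies inside $O(\log n)$ clusters, so (1) holds with $\beta=O(\log^4n)$. ■
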